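# How Many Batches Do Extreme Bandits Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QoMax-SDA algorithm for Extreme Bandits splits the rewards of an arm into $n^\gamma$ batches of size $n$, because a direct comparison of two maxima errs too often. We ask what these batches are worth, and find that $\gamma$ plays the same role as the tail gap $\delta$. With a light sampling obligation, the number of pulls of a suboptimal arm is of order
$$(\log T)^{1+\frac{1}{\gamma+\delta+\gamma\delta}}.$$
We identify the leading constant, which is random when there is a single batch. For positive gaps we also obtain an exact equivalent of the regret, which shows that one batch already gives strongly vanishing regret for polynomial tails. No anytime policy with this guarantee can lower the exponent while seeing its challengers through as few batch maxima. If the gap may be zero, no bounded number of batches is enough.

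## 1 INTRODUCTION

In the Extreme Bandit problem (Cicirello and Smith, 2005), a learner samples sequentially from $K\ge2$ unknown distributions and is judged on the largest reward she collects. Let $X_{k,m}$ be the $m$-th reward of arm $k$ and $X^+_{k,m}=\max_{i\le m}X_{k,i}$. After $T$ pulls, let $N_k(T)$ be the number of pulls of arm $k$ and $Z_T$ the largest reward collected. The extreme regret (Carpentier and Valko, 2014) is
$$\mathcal R_T=\max_{k}\mathbb E[X^+_{k,T}]-\mathbb E[Z_T].$$
It vanishes in the *weak* sense if $\mathcal R_T=o(\max_k\mathbb E[X_{k,T}^+])$, and in the *strong* sense if $\mathcal R_T\to0$. Throughout, the distributions are continuous, integrable and unbounded above.

Some assumption on the tails is needed (Nishihara et al., 2016), and earlier work falls into three groups.

1. *Parametric methods* assume a known family. Kikkawa and Ohno (2024), for instance, bound the number of suboptimal pulls for Gaussian arms.
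2. *Semi-parametric methods* (Carpentier and Valko, 2014; Achab et al., 2017) treat second-order Pareto arms with a known horizon. Achab et al. determine the order of the regret of their algorithms when the tails are far apart.
3. *Distribution-free methods* include Max-Median (Bhatt et al., 2021), whose strong guarantee for polynomial tails needs a second-order condition and polynomial exploration, and the QoMax algorithms of Baudry, Russac and Kaufmann (2022).

The last paper, called BRK below, is the closest to ours. It shows that a comparison of two sample maxima errs with a probability that decays only polynomially. It therefore compares a Quantile of Maxima (QoMax) taken over a growing number of batches. With a known horizon, QoMax-ETC has strongly vanishing regret. For the anytime algorithm QoMax-SDA and polynomial tails, only weakly vanishing regret is proved.

However, QoMax-SDA does not make a single comparison. It repeats its duels, and a lucky challenger has to stay lucky. This suggests a question that, to our knowledge, has not been asked: *are the batches needed once the comparisons are sequential, and what does each batch buy?*

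In Section 2 we measure how fast evidence against a challenger accumulates. In Section 3 we derive exact asymptotics for QoMax-SDA with any polynomial batch schedule, including a single batch. In Section 4 we prove that the resulting exponent is optimal. Section 5 draws consequences for tuning and memory. Complete proofs are in the appendices.

## 2 COMPARING TAILS SEQUENTIALLY

Let $F_k$ be the distribution function of arm $k$, and let $G_k=1-F_k$ and $H_k=-\log F_k$.

**Definition 1 (Dominance and tail gaps).**

1. Arm 1 is **dominating** if, for some $\rho<1$ and $x_0$, we have $G_k\le\rho G_1$ on $[x_0,\infty)$ for all $k\ne1$.
2. The bandit is **$\delta$-separated**, for $\delta>0$, if $G_k=O(G_1^{1+\delta})$ for all $k\neq1$.
3. The bandit has **tail gaps** $\delta_k\ge0$ if $G_k\sim\kappa_kG_1^{1+\delta_k}$ for all $k\ne1$, where $\kappa_k>0$, and $\kappa_k<1$ whenever $\delta_k=0$.

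We always assume that some arm dominates and label it 1. As in BRK, tails are *polynomial* if $G_k(x)\sim C_kx^{-\lambda_k}$ with $\lambda_k>1$, and *exponential* if $G_k(x)\sim C_ke^{-\lambda_kx}$. In both cases $\delta_k=\lambda_k/\lambda_1-1$ and $\kappa_k=C_k/C_1^{1+\delta_k}$.

The exponent that governs our results is
$$a(\gamma,\delta)=1+\frac1{\gamma+\delta+\gamma\delta},\qquad\text{equivalently}\qquad \frac1{a(\gamma,\delta)}=1-\frac1{(1+\gamma)(1+\delta)}.\tag{1}$$
It is symmetric, and infinite only at $(0,0)$. We write $a_k=a(\gamma,\delta_k)$ and $\theta_k=1/(1+\delta_k)$.

### 2.1 A Growing Number of Batches

Fix $q\in(0,1)$ and $\gamma\ge0$, and let $b(n)=\lceil n^\gamma\rceil$. Arrange the rewards of each arm in an infinite array whose columns are the batches. A *window* of length $n$ consists of $n$ consecutive rows and the first $b(n)$ columns. Its QoMax is the $\lceil qb(n)\rceil$-th smallest column maximum.

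Let $\bar X_{k,n}$ be the QoMax of the first $n$ rows of arm $k$, and $\Phi_{k,n}$ its distribution function. The **evidence** against arm $k$ is
$$\Lambda_k(n)=-\log\Phi_{1,n}(\bar X_{k,n}).$$
A fresh window of arm 1 loses to $\bar X_{k,n}$ with probability $e^{-\Lambda_k(n)}$. As in the longest-run law of Erdős and Rényi (1970), a challenger facing $r$ windows should keep winning some duels until its evidence reaches $\log r$.

**Lemma 1 (Growth of the evidence).** *If $\gamma>0$ and the bandit has tail gaps, then almost surely $\Lambda_k(n)\sim J_k\,n^{(1+\gamma)/a_k}$, where*
$$J_k=q\Big(\frac{\log(1/q)}{\kappa_k}\Big)^{\theta_k}\ \text{ if }\delta_k>0,\qquad J_k=\mathrm{kl}\big(q,q^{1/\kappa_k}\big)\ \text{ if }\delta_k=0,$$
*and $\mathrm{kl}$ is the binary relative entropy.*

### 2.2 A Single Batch

For $\gamma=0$ the evidence is $nH_1(X^+_{k,n})$, which does not concentrate. To describe it, take a unit-rate Poisson process on $(0,\infty)^2$, and let $Y(s)$ be the smallest ordinate among its points with abscissa at most $s$. For $\delta>0$ define
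$$\tau(z)=\inf\{s>0:s^{1+\delta}Y(s)\ge z\},\qquad W_\delta=\tau(1).$$
Boundary crossings of running minima go back to Robbins and Siegmund (1972).

**Lemma 2 (Passage time).** *The variable $W_\delta$ is positive and integrable, and $\tau(z)$ has the law of $z^{1/\delta}W_\delta$. Moreover,*
$$\mathbb E\big[\exp(W_\delta s^{-1-\delta})\mathbb 1(W_\delta\le s)\big]=1\qquad\text{for all }s>0,\tag{2}$$
*and $\mathbb P(W_\delta>s)\sim\mathbb E[W_\delta]\,s^{-1-\delta}$ as $s\to\infty$.*

This lemma explains why maxima can suffice. Being lucky *at* time $s$, that is $s^{1+\delta}Y(s)<1$, has probability about $s^{-\delta}$, the slow rate that motivates QoMax. Being lucky *until* time $s$ has probability of order $s^{-1-\delta}$, which is integrable for every $\delta>0$.

## 3 QoMax-SDA WITH FEW BATCHES

### 3.1 Algorithm

The $n$-th *query* of an arm pulls, in a fixed order, the unseen entries of its first $n$ rows and $b(n)$ columns. Let $n_k(r)$ be the number of queries of arm $k$ after round $r$. The sampling obligation is
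$$f(r)=\min\Big\{\frac rK,\ \big(\log r\cdot\log\log(r+2)\big)^{\frac1{1+\gamma}}\Big\}.$$

> **Algorithm 1** (parameters $q\in(0,1)$ and $\gamma\ge0$)
>
> In round 1, query every arm. In round $r+1$:
>
> 1. The leader $\ell(r)$ is the most queried arm. Ties go to the largest QoMax.
> 2. A challenger $k\ne\ell(r)$ wins its duel if $\bar X_{k,n_k(r)}$ exceeds the QoMax of the leader's last window of length $n_k(r)$.
> 3. Query every challenger that wins or has $n_k(r)<f(r)$. If there is none, query the leader.

This is QoMax-SDA, in the version where all arms collect data by the same rule, with two changes of parameters. First, we allow $\gamma=0$, in which case plain maxima are compared and $q$ plays no role. Second, our obligation forces about $\log T\log\log T$ pulls per arm, whereas the choice $f(r)=(\log r)^{1/\gamma}$ of BRK forces order $(\log T)^{1+1/\gamma}$.

### 3.2 Extreme Regret Analysis

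**Theorem 1 (Number of pulls).** *Run Algorithm 1 on a bandit with tail gaps, and let $L_T=\log T/(1+\gamma)$ and $k\ne1$.*

1. *If $\gamma>0$, then $N_k(T)/L_T^{a_k}$ converges in probability to $v_k:=J_k^{-a_k}$.*
2. *If $\gamma=0$ and all gaps are positive, then $N_k(T)/L_T^{a_k}$ converges in law to $\kappa_k^{1/\delta_k}W_{\delta_k}$, jointly in $k$ and with independent limits. We then set $v_k:=\kappa_k^{1/\delta_k}\mathbb E[W_{\delta_k}]$.*

*For every $\gamma\ge0$, if all gaps are positive, then $\mathbb E[N_k(T)]\sim v_kL_T^{a_k}$.*

*Sketch of proof.* We show that arm 1 eventually leads forever, and that arm $k$ is then queried until $\Lambda_k$ reaches $\log r$. When $\gamma=0$, we replace concentration by a self-bounding inequality. The chance that a challenger has drawn a lucky reward is at most proportional to its expected number of pulls, which is the quantity being bounded. ∎

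To pass from pulls to regret, let $D_T=T-N_1(T)$ and let $S_T$ be the largest reward collected from the arms $k\ne1$. Empty maxima equal $-\infty$. Define
$$\Psi_d(z)=\int_{z\vee x_0}^\infty\big(1-F_1(x)^d\big)\,dx,\qquad\psi=\Psi_1,\qquad\mu(T)=\Psi_T(x_0).$$

**Proposition 1 (Regret decomposition).** *For any policy, $\mathcal R_T=\bar{\mathcal R}_T+O(e^{-cT})$ for some $c>0$, where*
$$\bar{\mathcal R}_T=\mathbb E\big[\Psi_{D_T}(X^+_{1,N_1(T)})\big]-\mathbb E\big[\big(S_T-(X^+_{1,N_1(T)}\vee x_0)\big)_+\big].\tag{3}$$
*For all integers $0\le M\le T$ and all $y\ge x_0$,*
$$\bar{\mathcal R}_T\le\mu(T)-\mu(T-M)+\mathbb P(D_T>M)\,\mu(T),\tag{4}$$
$$\bar{\mathcal R}_T\ge(1-\rho)\,F_1(y)^T\,\psi(y)\,\mathbb E[D_T\mathbb 1(Z_T\le y)].\tag{5}$$

BRK suggested that a bound like (4) should follow from a negative correlation property. We obtain it without that property, by using the independence of the rewards that were not observed.

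**Theorem 2 (Regret of Algorithm 1).**

1. *If $\gamma>0$, the regret vanishes in the weak sense under dominance alone.*
2. *For every $\gamma\ge0$ and every $\delta$-separated bandit,*
$$\mathcal R_T=O\big((\log T)^{a(\gamma,\delta)}\,\mathbb E[X^+_{1,T}]/T\big).$$
*The regret vanishes in the strong sense if arm 1 has a finite moment of some order larger than 1.*
3. *For every $\gamma\ge0$, and for exponential or polynomial tails with positive gaps,*
$$\mathcal R_T\sim\Delta_T\sum_{k\ne1}v_kL_T^{a_k}.$$
*Here $\Delta_T=1/(\lambda_1T)$ for exponential tails, and $\Delta_T=\lambda_1^{-1}C_1^{1/\lambda_1}\Gamma(1-1/\lambda_1)\,T^{1/\lambda_1-1}$ for polynomial tails.*

For polynomial tails, the cost $\Delta_T$ of one pull already appears in Achab et al. (2017), for an exploration phase of fixed length.

## 4 THE EXPONENT IS OPTIMAL

A different duel rule might extract more from the same batch maxima. We show that it cannot improve the exponent.

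**Definition 2 (Batch-limited policy).** Fix a deterministic rule assigning the successive rewards of each arm to batches, such that the first $m$ rewards occupy $O(m^{\gamma/(1+\gamma)})$ batches. A possibly randomized policy is **batch-limited of order $\gamma$** if it does not know $T$ and receives only the following feedback after each pull:

- the current maximum of the batch that receives the reward;
- all past rewards of the arm just pulled, if that arm is now a most pulled arm.

Such a policy may remember all its feedback and use it in any way. Algorithm 1 is batch-limited of order $\gamma$. Order 0 means a bounded number of batches.

**Theorem 3 (Lower bound).** *Let $\pi$ be batch-limited of order $\gamma$.*

1. *Suppose that $\pi$ has strongly vanishing regret on all bandits with polynomial tails and positive gaps. Then on each of them, for all $k\ne1$ and $0<\alpha<a_k$,*
$$\mathbb P\big(N_k(T)>(\log T)^\alpha\big)\to1\qquad\text{and}\qquad\frac{\mathcal R_T}{\Delta_T(\log T)^\alpha}\to\infty.$$
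*The first conclusion extends to polynomial tails with zero gaps, provided that arm $k$ is almost surely a most pulled arm only finitely often.*
2. *If $\gamma=0$, then for every $\lambda>1$ there is a bandit with a dominating arm and polynomial tails of index $\lambda$ on which the regret of $\pi$ is unbounded.*

*Sketch of proof.* Following the principle of Lai and Robbins (1985), we make arm $k$ dominating without the policy noticing. We replace each of its rewards by the maximum of that reward and an independent heavier-tailed variable. Over $m$ pulls, no batch maximum changes with probability about $\exp(-m^{1/a_k})$. This probability has to be polynomially small in $T$. ∎

## 5 PRACTICAL CONSEQUENCES

Table 1 compares the guarantees for polynomial tails with positive gaps.

| Algorithm | Anytime | Pulls of arm $k$ | Vanishing regret |
|---|---|---|---|
| QoMax-ETC (BRK), recommended tuning | no | $(\log T)^3$ | strong |
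| QoMax-SDA (BRK), $\gamma>0$ | yes | at least $(\log T)^{1+1/\gamma}$ | weak |
| Algorithm 1, $\gamma\ge0$ | yes | $(\log T)^{a(\gamma,\delta_k)}$ | strong, with an exact equivalent |

*Table 1: Order of the number of pulls, and the type of guarantee proved.*

When $T$ is known, QoMax-ETC can be tuned to make barely more than $\log T$ suboptimal pulls, using order $\log T$ batches per arm. Algorithm 1 approaches the exponent 1 as $\gamma$ grows, with $o(\log T)$ batches per challenger.

**Number of batches.** In Experiment 5 of BRK, the two heaviest tails have indices $1.1$ and $2$. Their tuning $\gamma=2/3$ has exponent at least $2.5$. Algorithm 1 has exponent $1.49$ with the same $\gamma$, and $2.22$ with a single batch. For small gaps, a single batch is costly: indices $1.1$ and $1.3$ give exponent $6.5$, against $2.03$ for $\gamma=2/3$.

**Quantile level.** For $\gamma>0$ and $\delta_k>0$, the constant $J_k$ is largest at $q=e^{-1/(1+\delta_k)}$, which always lies in $(1/e,1)$.

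**Memory.** For $\gamma=0$, the storage scheme of BRK keeps only the rewards that exceed all later ones. Their number $V_n$ after $n$ pulls is a sum of independent Bernoulli$(1/i)$ variables, so $\mathbb E[2^{V_n}]=n+1$. Jensen's inequality gives $\mathbb E[\max_{n\le T}V_n]\le2\log_2(T+1)$. The expected memory is thus $O(K\log T)$, compared with $O((\log T)^2)$ for QoMax-SDA.

**Conclusion.** Batches and the tail gap are interchangeable, through the product $(1+\gamma)(1+\delta)$. Our results are asymptotic, and the lower bound matches the exponent but not the constant. For zero gaps we obtain the number of pulls in probability and weakly vanishing regret, but no equivalent of the regret.

## A PROOFS OF SECTION 2

Constants $c,C>0$ may change from line to line. They depend only on the bandit and on parameters held fixed. "W.h.p." means with probability tending to one. We often use that $nH_k(X^+_{k,n})$ is standard exponential and that $H_k\sim G_k$ at infinity.

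### A.1 Four Elementary Facts

**(A1)** With $b=b(n)$,
$$b\,\big(qnH_k(x)-\log2\big)\le-\log\Phi_{k,n}(x)\le\lceil qb\rceil\,nH_k(x).$$
Indeed, $\Phi_{k,n}(x)=\mathbb P(\mathrm{Bin}(b,p)\ge\lceil qb\rceil)$ with $p=e^{-nH_k(x)}$, and this lies between $p^{\lceil qb\rceil}$ and $2^bp^{qb}$.

**(A2)** If $MH_l(x)\le H_1(x)$ for an integer $M\ge1$, then $\Phi_{l,n}(x)\ge\Phi_{1,n}(x)^{1/M}$.

To see this, intersect $M$ independent random subsets of $\{1,\dots,b\}$, each of density $F_l(x)^n$. The intersection has density at least $F_1(x)^n$. If it has at least $\lceil qb\rceil$ elements, so does each subset.

**(A3)** For every $\varepsilon>0$,
$$\mathbb P\big(|nH_k(\bar X_{k,n})-\log(1/q)|>\varepsilon\big)\le Ce^{-cb(n)}.$$
This is Hoeffding's inequality, since $F_k(\bar X_{k,n})^n$ is the order statistic of rank $\lceil qb\rceil$ among $b$ uniform variables.

By convexity of $g\mapsto-\log(1-g)$, dominance gives $H_k\le\rho H_1$ on $[x_0,\infty)$. Taking $\varepsilon$ small, a given window of arm $k\ne1$ therefore beats a given window of arm 1 of the same length $n$ with probability at most $Ce^{-cb(n)}$. This consequence is Theorem 1 of BRK.

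**(A4)** If $G_k=O(G_1^{1+\delta})$, then $G_k\le CG_1^{1+\delta}$ on all of $\mathbb R$. Since $\min(1,H)/2\le G\le H$ for every arm,
$$\mathbb P\big(H_1(X_{k,1})\le u\big)\le Cu^{1+\delta}\quad\text{for all }u>0,\qquad H_1\ge c\min(1,H_k)^{1/(1+\delta)}.$$

### A.2 Proof of Lemma 1

By (A3) and Borel–Cantelli, $nH_k(\bar X_{k,n})\to\log(1/q)$ almost surely. As $H_k\sim\kappa_kH_1^{1+\delta_k}$,
$$u_n:=nH_1(\bar X_{k,n})\sim n^{1-\theta_k}\big(\log(1/q)/\kappa_k\big)^{\theta_k}.$$
If $\delta_k>0$, then $u_n\to\infty$ and (A1) gives $\Lambda_k(n)\sim qb(n)u_n$. If $\delta_k=0$, then $e^{-u_n}\to q^{1/\kappa_k}<q$. Cramér's theorem and the monotonicity of binomial tails then give $\Lambda_k(n)\sim b(n)\,\mathrm{kl}(q,q^{1/\kappa_k})$. In both cases the power of $n$ is $1+\gamma-\theta_k=(1+\gamma)/a_k$. ∎

### A.3 Proof of Lemma 2

The map $(s,y)\mapsto(ts,y/t)$ preserves the Poisson process, which gives the scaling of $\tau$.

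Write $W=W_\delta$. A crossing in $[2^{-j-1},2^{-j}]$ requires $Y(2^{-j-1})\ge2^{j(1+\delta)}$, which has probability $\exp(-2^{j\delta-1})$. By Borel–Cantelli, $W>0$. By right-continuity, $Y(W)\ge W^{-1-\delta}$ whenever $W<\infty$.

Fix $s$ and let $u=s^{-1-\delta}$. The event $\{Y(s)\ge u\}$ occurs exactly when $W\le s$ and there is no point in $(W,s]\times(0,u)$. The strong Markov property gives $e^{-su}=\mathbb E[e^{-(s-W)u}\mathbb 1(W\le s)]$, which is (2). Equivalently,
$$\mathbb P(W>s)=\mathbb E\big[(e^{Wu}-1)\mathbb 1(W\le s)\big].$$
For $s\ge1$ we have $Wu\le s^{-\delta}\le1$ on $\{W\le s\}$. Hence $g(s)=\mathbb E[W\wedge s]$ satisfies $g'\le2s^{-1-\delta}g$ almost everywhere on $[1,\infty)$, and so $\mathbb E[W]\le e^{2/\delta}$. The last display then gives $\mathbb P(W>s)\sim u\,\mathbb E[W]$. ∎

## B PROOFS OF SECTION 3

### B.1 A Challenger Does Not Wait Long

Call $h(r)=\max_kn_k(r)$ the *height*, so that $r/K\le h(r)\le r$. A challenger with $h(r)$ queries is not forced, because $f(r)\le r/K$. It also loses its duel, by the tie-breaking rule. Hence **the height increases exactly in the rounds where no challenger is queried**.

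Let $h_k(n)$ be the height at the end of the round containing the $n$-th query of arm $k$. Note that $h_k(n)<r/K$ implies $n_k(r)\ge n$.

The increments of $f$ lie in $[0,1]$, so $n_k(r)\ge f(r)-1$ by induction. For large $r$, put $m_0=m_0(r)=\lfloor f(\lfloor r/2K\rfloor)\rfloor-1$. Then
$$h_k(m_0)\le r/2K\qquad\text{and}\qquad m_0^{1+\gamma}/\log r\to\infty.\tag{6}$$

The next lemma is a form of the diversity argument for subsampling algorithms (Baransi et al., 2014; Chan, 2020; Baudry et al., 2021).

**Lemma 3 (Waiting time).** *Let $S$ be a set of arms not containing $k$. Let $n\le n'$, with $n'=n$ if $\gamma>0$. Let $\mathcal W$ be the event that $h_k(n'+1)>h_k(n)+w$ and that all leaders between these two queries belong to $S\cup\{k\}$. Conditionally on the array of arm $k$ and on the history up to the end of the round of its $n$-th query, $\mathcal W$ has probability at most*
$$\exp\Big(-\lfloor w/n'\rfloor\prod_{l\in S}\Phi_{l,n'}(\bar X_{k,n})\Big).$$

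*Proof.* The rows beyond $h_k(n)$ of the other arms are still unobserved. Consider the row blocks $(h-n',h]$, where $h=h_k(n)+in'$ and $1\le i\le\lfloor w/n'\rfloor$. Call a block *low* if its QoMax is below $\bar X_{k,n}$ for every arm in $S$. The blocks are conditionally independent, and each is low with probability $\prod_{l\in S}\Phi_{l,n'}(\bar X_{k,n})$.

Suppose that $\mathcal W$ holds and that $(h-n',h]$ is low. The round that raises the height from $h$ to $h+1$ starts with $n\le n_k\le n'<h$. So $k$ is a challenger, and it wins its duel. For $\gamma=0$, this uses that the leader's window lies inside the block and that maxima are nondecreasing. The height cannot increase in such a round, a contradiction. Thus no block is low on $\mathcal W$. ∎

### B.2 The Dominating Arm Takes the Lead

Fix $\varepsilon\in(0,1)$. Let $t_r=r^{1-\varepsilon}$ if $\gamma=0$, and $t_r=(\log r)^{2/\gamma}$ if $\gamma>0$.

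**Lemma 4 (No starvation).** *Let $M\ge1$ be an integer such that $MH_l\le H_1$ on some $[x_M,\infty)$ for all $l\ne1$. Then*
$$\mathbb P(n_1(r)<t_r)=O\big(r^{-\varepsilon M/(5K)}\big).$$

Dominance allows $M=1$, and separation allows every $M$.

*Proof.* Starting from $m_0$, set $m_{j+1}=2m_j$ if $\gamma=0$, and $m_{j+1}=m_j+1$ otherwise. Let $j_*$ be the first index with $m_{j_*}\ge t_r$. It is at most polylogarithmic in $r$.

Fix $j<j_*$ and let $n'=m_{j+1}-1\le2r^{1-\varepsilon}$. The variable $U=\Phi_{1,m_j}(\bar X_{1,m_j})$ is uniform. By (A1),
$$\mathbb P(\bar X_{1,m_j}<x_M)\le e^{-cm_0^{1+\gamma}},$$
which by (6) is smaller than any power of $r$. So, outside an event of probability $O(r^{-\varepsilon M/(4K)})$, we have $\bar X_{1,m_j}\ge x_M$ and $U\ge r^{-\varepsilon M/(4K)}$. Since $\Phi_{l,n'}\ge\Phi_{l,m_j}^2$, (A2) then gives
$$\prod_{l\ne1}\Phi_{l,n'}(\bar X_{1,m_j})\ge U^{2K/M}\ge r^{-\varepsilon/2}.$$

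Apply Lemma 3 with $S=\{2,\dots,K\}$ and $w=r^{1-\varepsilon/4}$. It gives $h_1(m_{j+1})\le h_1(m_j)+w$, except with additional probability $\exp(-r^{\varepsilon/4}/3)$. Take a union bound over $j$. On the remaining event, $h_1(m_{j_*})\le r/2K+j_*w<r/K$ for large $r$. ∎

Say that arm 1 is *ahead* after round $s$ if $\bar X_{1,n_1(s)}$ exceeds the QoMax of the last window of length $n_1(s)$ of every other arm having at least $n_1(s)$ queries. Let
$$\mathcal B_r=\{\ell(s)\ne1\text{ for some }s\in[2r,4r]\}.$$

**If arm 1 is ahead after every round in $[r,4r]$, then $\mathcal B_r$ does not occur.** Indeed, the deficit $h(s)-n_1(s)$ starts below $r$. While it is positive, arm 1 wins its duel and the deficit drops by one. Once it is zero, arm 1 is the leader and the deficit stays zero.

Let $\sigma$ be the supremum of the rounds $s$ with $\ell(s)\ne1$, and $\sigma_R$ the same supremum over $s\le R$. An empty supremum is zero.

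*Case $\gamma>0$.* Use Lemma 4, and apply (A3) to the $O(r^2)$ relevant pairs of windows of length at least $t_r$. This gives $\mathbb P(\mathcal B_r)=O(r^{-\varepsilon M/(5K)})$. Summing over dyadic $r$ shows that $\sigma<\infty$ almost surely. Under separation, $\sigma$ has all moments.

*Case $\gamma=0$, with $\delta$-separation.* The event $\{n_k(r)\ge n\}$ is independent of $X_{k,n}$. Summing over $n$ and using (A4),
$$\mathbb P\big(\exists\,n\le n_k(r):H_1(X_{k,n})\le u\big)\le C\,\mathbb E[n_k(r)]\,u^{1+\delta}.\tag{7}$$
Take $u=r^{2\varepsilon-1}$. Arm 1 holds the overall record throughout $[r,4r]$, and so is ahead, unless one of the following occurs:

- $n_1(r)<t_r$;
- $H_1(X^+_{1,\lceil t_r\rceil})>u$, which has probability at most $e^{-r^\varepsilon}$;
- another arm produces a reward with $H_1\le u$ by round $4r$.

Put $d(r)=\sum_{k\ne1}\mathbb E[n_k(r)]\ge1$. Choosing $\varepsilon$ small, Lemma 4 and (7) give
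$$\mathbb P(\mathcal B_r)\le C\,d(4r)\,r^{-p}\qquad\text{for every fixed }p<1+\delta.\tag{8}$$

### B.3 Moments

Suppose $n_k(R)>n\ge f(R)$. The $(n+1)$-th query of arm $k$ was not forced, and it followed some round $s\ge n$. So either $\sigma_R\ge n$, or $\bar X_{k,n}$ beat one of at most $R$ windows of arm 1. Given the array of arm $k$, such a window exists with probability at most $Re^{-\Lambda_k(n)}$. Since $n_k(R)\le R$, we obtain for all $A>1$ and $n\ge f(R)$
$$\mathbb P(n_k(R)>n)\le\mathbb P(\sigma_R\ge n)+n^{1-A}+\mathbb P\big(\Lambda_k(n)<A\log R,\ n_k(R)>n\big).\tag{9}$$

The number of pulls in the first $r$ rounds lies between $(r/K)^{1+\gamma}$ and $2Kr^{1+\gamma}$. Hence there are deterministic $R^\pm$, with $\log R^\pm=L_T+O(1)$, such that
$$n_k(R^-)^{1+\gamma}\le N_k(T)\le n_k(R^+)\,b\big(n_k(R^+)\big).\tag{10}$$

**Lemma 5 (Moment bound).** *Suppose $G_k=O(G_1^{1+\delta_k})$ with $\delta_k>0$ for all $k\ne1$. Then $\sigma<\infty$ almost surely, and $N_k(T)/L_T^{a_k}$ is bounded in $\mathbb L^{p}$ for some $p>1$.*

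*Proof.* Write $L=\log R$.

*Case $\gamma>0$.* By (A3), (A4) and (A1) in turn, $\Lambda_k(n)\ge cn^{1+\gamma-\theta_k}$ for large $n$, except with probability $Ce^{-cn^\gamma}$. For every $A$, (9) therefore gives $\mathbb P(n_k(R)>n)=O(n^{1-A})$, uniformly over $n\ge C_AL^{a_k/(1+\gamma)}$. Conclude with (10).

*Case $\gamma=0$.* Let $\delta=\min_k\delta_k$, $1<p<1+\delta$ and $A=3+\max_k\delta_k$. On the last event of (9), arm $k$ has produced a reward with $H_1<AL/n$. By (7),
$$\mathbb P(n_k(R)>n)\le\mathbb P(\sigma_R\ge n)+n^{1-A}+C\,\mathbb E[n_k(R)]\,(L/n)^{1+\delta_k}.\tag{11}$$
The same bound holds with $\delta$ in place of $\delta_k$.

Let $R\ge4$ be a power of two. Summing (8) over dyadic $r\in[n/4,R/4]$ gives $\mathbb P(\sigma_R\ge n)\le C\,d(R)\,n^{-p}$. Now sum (11), with $\delta$, over $k$ and over $n\ge n_0=\lceil BL^{1+1/\delta}\rceil$:
$$d(R)\le Kn_0+C+C\big(B^{1-p}+B^{-\delta}\big)\,d(R).$$
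For a large constant $B$, the last coefficient is at most $1/2$. Since $d(R)$ is finite, $d(R)=O(L^{1+1/\delta})$. By monotonicity this holds for all $R$.

Inserting this bound into (8) gives $\mathbb P(\sigma\ge n)=O(n^{-p})$ for every $p<1+\delta$. Summing (11) again, now over $n\ge BL^{a_k}$ for a single arm, gives $\mathbb E[n_k(R)]=O(L^{a_k})$. A last use of (11) yields
$$\mathbb P\big(n_k(R)>xL^{a_k}\big)\le Cx^{-p}\qquad\text{for }x\ge1\text{ and large }R.$$
With (10), this bounds the moments of every order below $p$. ∎

### B.4 Proof of Theorem 1

**Lemma 6 (Sandwich).** *Assume $\sigma<\infty$ almost surely, and fix $\eta\in(0,1)$. Let $n^\pm$ be integers that depend on $R$ and on the array of arm $k\neq1$.*

1. *If w.h.p. $n^+\ge f(R)$ and $\Lambda_k(n^+)\ge(1+\eta)\log R$, then w.h.p. $n_k(R)\le n^+$.*
2. *If w.h.p. $n^-\le R^{\eta/8}$ and $\Lambda_k(n)\le(1-\eta)\log R$ for all $n\in[m_0(R),n^-)$, then w.h.p. $n_k(R)\ge n^-$.*

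*Proof.* For (1), the argument leading to (9) bounds the failure probability by $\mathbb P(\sigma\ge f(R))+R^{-\eta}+o(1)$.

For (2), w.h.p. $\sigma<m_0$, and then arm 1 leads from the $m_0$-th query of arm $k$ onwards. Apply Lemma 3 with $S=\{1\}$, $n'=n$ and $w=R^{1-\eta/2}$, for each $n\in[m_0,R^{\eta/8}]$. When $\Lambda_k(n)\le(1-\eta)\log R$, its bound is at most $\exp(-R^{3\eta/8}/2)$. By a union bound and (6), w.h.p.
$$h_k(n^-)\le R/2K+R^{1-3\eta/8}<R/K.\qquad∎$$

*Case $\gamma>0$.* By Lemma 1, for $\eta<1/2$ the integers
$$n^\pm=\Big\lceil\big((1\pm2\eta)\log R/J_k\big)^{a_k/(1+\gamma)}\Big\rceil$$
satisfy the hypotheses of Lemma 6. In particular $n^+\ge f(R)$ for large $R$, because $a_k>1$. Use (10) and let $\eta\to0$. With $\tilde N_k=v_kL_T^{a_k}$, we get
$$\big(N_k(T)-\tilde N_k\big)/L_T^{a_k}\to0\quad\text{in probability.}\tag{12}$$

*Case $\gamma=0$.* Generate each arm $k\ne1$ from its own Poisson process, by letting $H_k(X_{k,i})$ be the smallest ordinate over abscissas in $(i-1,i]$. Define $Y_k$ and $\tau_k$ as in Section 2.2, with exponent $\delta_k$. Then $H_k(X^+_{k,n})=Y_k(n)$, so almost surely
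$$\kappa_k\Lambda_k(n)^{1+\delta_k}\sim n^{1+\delta_k}Y_k(n).$$
Let $z_R=\kappa_k(\log R)^{1+\delta_k}$, and take
$$n^+=\lfloor\tau_k((1+\varepsilon)z_R)\rfloor,\qquad n^-=\lceil\tau_k((1-\varepsilon)z_R)\rceil.$$
By Lemma 2, both are of order $(\log R)^{a_k}$ in probability. Since $Y_k$ is nonincreasing,
$$(n^++1)^{1+\delta_k}Y_k(n^+)\ge(1+\varepsilon)z_R.$$
Also, $n^{1+\delta_k}Y_k(n)<(1-\varepsilon)z_R$ for every $n<n^-$. So Lemma 6 applies for some $\eta>0$.

By (10), for every $\varepsilon\in(0,1)$, w.h.p.
$$\tau_k((1-\varepsilon)z_T)\le N_k(T)\le\tau_k((1+\varepsilon)z_T).$$
By scaling, the two bounds differ in expectation by $O(\varepsilon)L_T^{a_k}$ as $\varepsilon\to0$. Hence (12) holds with $\tilde N_k=\tau_k(z_T)$. These variables are independent, and $\tilde N_k/L_T^{a_k}$ has the law of $\kappa_k^{1/\delta_k}W_{\delta_k}$.

For positive gaps, Lemma 5 gives uniform integrability, so the expectations converge in both cases. ∎

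### B.5 Proof of Proposition 1

Define $\bar{\mathcal R}_T=\mathbb E[X^+_{1,T}\vee x_0]-\mathbb E[Z_T\vee x_0]$. For any policy, including those that play a single arm,
$$0\le\mathbb E[Z_T\vee x_0]-\mathbb E[Z_T]\le\int_{-\infty}^{x_0}\big(\max_kF_k(x)\big)^Tdx=O(e^{-cT}).$$
Arm 1 maximizes $\mathbb E[X^+_{k,T}\vee x_0]$, so $\mathcal R_T=\bar{\mathcal R}_T+O(e^{-cT})$.

Given the history at time $T$, the unobserved rewards of arm 1 are i.i.d. with distribution function $F_1$. Therefore
$$\mathbb E\big[(X^+_{1,T}\vee x_0)-(X^+_{1,N_1(T)}\vee x_0)\mid\text{history}\big]=\Psi_{D_T}(X^+_{1,N_1(T)}).$$
Since $Z_T=S_T\vee X^+_{1,N_1(T)}$, this gives (3).

On $\{D_T>M\}$, this conditional expectation is at most $\mu(T)$. On $\{D_T\le M\}$, the difference inside it is at most $(X^+_{1,T}\vee x_0)-(X^+_{1,T-M}\vee x_0)$. This gives (4).

Finally, let $I_t$ be the arm pulled at time $t$. Telescoping $t\mapsto\mathbb P(Z_t\le x)F_1(x)^{T-t}$ gives
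$$\mathbb P(Z_T\le x)-F_1(x)^T=\sum_{t=1}^TF_1(x)^{T-t}\,\mathbb E\big[\mathbb 1(Z_{t-1}\le x)\big(G_1(x)-G_{I_t}(x)\big)\big].$$
The left side integrates to $\bar{\mathcal R}_T$ over $[x_0,\infty)$. The right side is nonnegative there. For $x\ge y$ it is at least $(1-\rho)G_1(x)F_1(y)^T\,\mathbb E[D_T\mathbb 1(Z_T\le y)]$. This gives (5). ∎

### B.6 Proof of Theorem 2

Note that $\mu(T)\sim\mathbb E[X_{1,T}^+]$, and that $\bar{\mathcal R}_T\ge0$ by (5).

**(1)** Take $n=\lceil t_R\rceil$. By (A3) and the first paragraph of Section B.3,
$$\mathbb P(n_k(R)>n)\le\mathbb P(\sigma\ge n)+CRe^{-c(\log R)^2}\to0.$$
By (10), w.h.p. $D_T\le M:=\lfloor\sqrt T\rfloor$. The function $\mu$ is concave with $\mu(0)=0$, so $\mu(T)-\mu(T-M)\le M\mu(T)/T$. Conclude with (4).

**(2)** For $x\ge z$,
$$TG_1(x)\le\big(1+TG_1(z)\big)\min\{1,TG_1(x)\}\le2\big(1+TG_1(z)\big)\big(1-F_1(x)^T\big).$$
Thus $\psi(z)\le2(1+TH_1(z))\,\mu(T)/T$. It follows that every $\mathbb L^s$ norm of $V=\psi(X^+_{1,\lceil T/2\rceil})$, with $s<\infty$, is $O(\mu(T)/T)$. Since $\Psi_d\le d\psi$, (3) gives
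$$\bar{\mathcal R}_T\le\mathbb E[D_TV]+\mathbb P(D_T>T/2)\,\mu(T).$$
Lemma 5, with the inequalities of Hölder and Markov, gives the stated bound. A finite moment of order $1+\varepsilon$ implies $\mu(T)=O(T^{1/(1+\varepsilon)})$, and the bound then tends to zero.

**(3)** Let $a=\max_ka_k$ and $\delta=\min_k\delta_k$. We have $\psi\sim c_*H_1^\beta$ at infinity, where

- $\beta=1$ and $c_*=1/\lambda_1$ for exponential tails;
- $\beta=1-1/\lambda_1$ and $c_*=C_1^{1/\lambda_1}/(\lambda_1-1)$ for polynomial tails.

As $\psi$ is bounded, $\psi\le CH_1^\beta$ everywhere. So $T^\beta V$ and $T^\beta\psi(X^+_{1,T})$ have bounded moments of all orders, and dominated convergence gives
$$\mathbb E[\psi(X_{1,T}^+)]\sim c_*\Gamma(1+\beta)T^{-\beta}=\Delta_T.$$
Lemma 5 gives $\mathbb P(D_T>T/2)=O(T^{-p})$ for some $p>1$. Also $\mu(T)=O(T^{1-\beta}\log T)$.

*Second term of (3).* Choose $y$ with $G_1(y)=T^{\varepsilon-1}$, so that $y=O(T^{1-\beta}\log T)$. The term is at most
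$$\sum_{k\ne1}\mathbb E[N_k(T)]\int_y^\infty G_k(x)\,dx+(y-x_0)\Big(\mathbb P(D_T>T/2)+e^{-T^\varepsilon/2}\Big).$$
Each integral is $O(G_1(y)^{\beta+\delta})$. For small $\varepsilon$, the whole expression is $o(T^{-\beta})$.

*First term of (3).* The event $\{D_T>T/2\}$ contributes $o(T^{-\beta})$. Let $\tilde D=\sum_{k\ne1}\tilde N_k$, which is independent of the rewards of arm 1. Compare
$$U_T=\frac{T^\beta}{L_T^a}\,\Psi_{D_T}(X^+_{1,N_1(T)})\,\mathbb 1(D_T\le T/2)\qquad\text{and}\qquad\tilde U_T=\frac{T^\beta}{L_T^a}\,\tilde D\,\psi(X^+_{1,T}).$$
Both are uniformly integrable, by Lemmas 2 and 5 and Hölder's inequality.

W.h.p. $D_T\le\sqrt T$, and w.h.p. the largest of the first $T$ rewards of arm 1 is not among the last $\sqrt T$. On these events $X^+_{1,N_1(T)}=X^+_{1,T}$. Moreover,
$$d\psi(z)\big(1-dG_1(z)\big)\le\Psi_d(z)\le d\psi(z),$$
and $D_TG_1(X^+_{1,T})\to0$ in probability. With (12), this shows that $U_T-\tilde U_T\to0$ in probability, and hence in $\mathbb L^1$. Therefore
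$$\bar{\mathcal R}_T=\mathbb E[\tilde D]\,\mathbb E[\psi(X^+_{1,T})]+o(L_T^aT^{-\beta}).$$
Since $\mathbb E[\tilde D]=\sum_{k\ne1}v_kL_T^{a_k}$, the claim follows. ∎

## C PROOF OF THEOREM 3

**Step 1: bounded regret limits the number of suboptimal pulls.** Suppose the tails are polynomial and the regret is bounded. Put $\omega=1/(2\lambda_1)$ and choose $y$ with $G_1(y)=T^{-1-\omega}$. Then
$$\mathbb P(Z_T>y)\le T^{-\omega},\qquad F_1(y)^T\to1,\qquad1/\psi(y)=O\big(T^{(1+\omega)(1-2\omega)}\big)=O(T^{1-\omega}).$$
By (5),
$$\mathbb E[D_T]=O(T^{1-\omega}).\tag{13}$$
Let $\varsigma$ be the supremum of the times at which arm $k\ne1$ is a most pulled arm. If this happens during $[2^j,2^{j+1}]$, then $D_{2^{j+1}}\ge2^j/K$. By (13), Markov's inequality and Borel–Cantelli, $\varsigma<\infty$ almost surely.

**Step 2: a coupling.** Let $\nu$ be a bandit with polynomial tails on which $\varsigma<\infty$ almost surely. For $\zeta>0$ and $\theta\in(0,1]$, let $(X''_m)$ be an independent i.i.d. sequence with distribution function $\exp(-\zeta H_k^\theta)$. Define $\nu'$ by replacing $X_{k,m}$ with $X_{k,m}\vee X''_m$.

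Suppose that arm $k$ dominates in $\nu'$, with a polynomial tail of index $\lambda'>1$, and that $\pi$ has bounded regret on $\nu'$. With $\omega'=1/(2\lambda')$, (13) gives
$$\mathbb P_{\nu'}(N_k(T)\le T/2)=O(T^{-\omega'}).$$

Under $\nu$, consider the batch that receives $X_{k,m}$, just after it does so. Let $\xi_m$ be its maximum and $i(m)$ its size. Fix $s$ and a sequence of integers $n_T\to\infty$, and define
$$\mathcal A_T=\{N_k(T)\le n_T,\ \varsigma\le s\},\qquad\Xi=\zeta\sum_{m\le s}H_k(X_{k,m})^\theta,\qquad Q_T=\zeta\sum_{m\le n_T}H_k(\xi_m)^\theta.$$

Run $\pi$ on both bandits with the same random seed. Consider the event that $X_m''\le X_{k,m}$ for $m\le s$ and $X''_m\le\xi_m$ for $s<m\le n_T$. Given the seed and the rewards of $\nu$, it has probability at least $e^{-\Xi-Q_T}$.

On the intersection of this event with $\mathcal A_T$, the two runs coincide up to time $T$, by induction on time. Indeed, all batch maxima agree, and arm $k$ is fully disclosed only at times $t\le s$, when its rewards agree too. For $T>s$, arm $k$ is not a most pulled arm at time $T$, so $N_k(T)\le T/2$ in both runs. Consequently
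$$\mathbb E_\nu\big[\mathbb 1(\mathcal A_T)\,e^{-\Xi-Q_T}\big]=O(T^{-\omega'}).$$
Since $\Xi$ is finite almost surely,
$$\mathbb P_\nu\Big(\mathcal A_T\cap\Big\{Q_T\le\frac{\omega'}2\log T\Big\}\Big)\to0.$$

The variable $H_k(\xi_m)$ is exponential with rate $i(m)$, so $\mathbb E[H_k(\xi_m)^\theta]\le i(m)^{-\theta}$. Applying Markov's inequality to $Q_T$ and then letting $s\to\infty$ gives
$$\limsup_T\mathbb P_\nu\big(N_k(T)\le n_T\big)\le\limsup_T\frac{4\lambda'\zeta}{\log T}\sum_{m\le n_T}i(m)^{-\theta}.\tag{14}$$

**Step 3: proof of (1).** Take $\zeta=1$ and $n_T=\lceil(\log T)^\alpha\rceil$. By (1), we can choose $\theta<\lambda_1/\lambda_k$ so close to $\lambda_1/\lambda_k$ that
$$\lambda'=\theta\lambda_k>1\qquad\text{and}\qquad\alpha\Big(1-\frac{\theta}{1+\gamma}\Big)<1.$$
In $\nu'$, the survival function of arm $k$ is equivalent to $G_k^\theta$. So arm $k$ dominates with positive gaps, and Step 2 applies.

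If the first $n$ rewards occupy $B$ batches, concavity gives
$$\sum_{m\le n}i(m)^{-\theta}\le\frac{B^\theta n^{1-\theta}}{1-\theta}=O\big(n^{1-\theta/(1+\gamma)}\big).$$
The right side of (14) is therefore zero, which proves the claim on $N_k(T)$.

For the regret, apply (5) with $G_1(y)=1/(2T)$. Then $F_1(y)^T\ge1/2$, $\mathbb P(Z_T\le y)\ge1/2$ and $\psi(y)\ge c\Delta_T$. Hence $\mathcal R_T\ge c\Delta_T(\log T)^\alpha$ for large $T$. This holds for every $\alpha<a_k$, which gives the stated limit.

**Step 4: proof of (2).** Suppose $\pi$ uses at most $B$ batches per arm. Take $k=2$, $\theta=1$ and $\zeta=1/(8\lambda B)$. Let arm 1 be Pareto with index $\lambda$, and let $H_l=H_1/\sqrt{1+\zeta}$ for $l\ne1$.

Arm 1 dominates in this bandit $\nu$. In $\nu'$, the function $H_2$ becomes $\sqrt{1+\zeta}\,H_1$, so arm 2 dominates. All tails have index $\lambda$. If the regret were bounded on both bandits, (14) with $n_T=T$ would give
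$$1\le4\lambda\zeta B=\tfrac12,$$
a contradiction. ∎
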